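\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}

\title{A Short Proof of the Fixed Budget Guarantee for\\ Locally Differentially Private Thresholding Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work gives a short, self-contained proof of the fixed budget theorem of Barbara, Lazzaro and Pike-Burke for thresholding bandits under local differential privacy. The proof consists of one supermartingale inequality and one use of the pigeonhole principle. It applies to the original algorithm, with any tolerance and any privacy level, and recovers the stated constants. It also improves the exponent from $T/(4H_\epsilon)$ to $(T-K)/(2H_\epsilon)$, where $T$ is the budget, $K$ the number of arms and $H_\epsilon$ the private complexity. The constant $1/2$ is best possible.
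\end{abstract}

\section{Introduction}

In a thresholding bandit problem, a learner samples $K$ unknown distributions adaptively and then reports which of their means exceed a given level \citep{locatelli16}. When the samples are sensitive, as in a clinical trial, local differential privacy (LDP) requires each one to be randomized before the learner sees it.

\citet{barbara25} meet this requirement by running the APT algorithm of \citet{locatelli16} on randomized binary responses. Their main guarantee, Theorem~3.1 of their paper, states that after $T\ge 2K$ rounds the probability of error is at most $(1+\log T)^{2K}e^{-T/(4H_\epsilon)}$. This is the theorem we reprove. Their lower bounds and their fixed confidence algorithm are separate results and are not treated here.

The usual analysis builds an event on which all empirical means are accurate at all times. It then transfers this accuracy to the indices, deduces a lower bound on the number of pulls of every arm, and converts that bound back into accuracy. We instead estimate the probability of a mistake directly.
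\begin{itemize}
\item \textbf{A shorter argument:} By the pigeonhole principle, a misclassified arm either was sampled often, or once had an index at least as large as that of an arm sampled often. In both cases a random walk meets a linear boundary and is, then or later, on the wrong side of zero. One lemma bounds the probability of this. We need no global concentration event and no lower bound on pull counts.
\item \textbf{A sharper bound:} The same computation gives the exponent $(T-K)/(2H_\epsilon)$, with a prefactor of order $K^2\log T$.
\end{itemize}

Section~\ref{sec:prelim} reviews earlier proofs and sets up the model. Section~\ref{sec:FB} states the theorem and the lemma, and shows that the new constant is sharp. Section~\ref{sec:conclusion} concludes, and the two proofs occupy Appendices~\ref{app:lemma} and~\ref{app:thm}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Related Work}

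\textbf{Pure Exploration} The analysis outlined above is due to \citet[Theorem~2]{locatelli16} and remains in use \citep[e.g.,][]{mukherjee26}. For binary responses it gives the exponent $T/(16H_\epsilon)$. We keep two of its ideas: comparison with an arm that exceeds its share of the budget, and a geometric grid of sample sizes.

The other close work is \citet{ouhamma21}, whose guiding observation, which we also use, is that an arm with a high index is unlikely to be misclassified. In our notation their Corollary~1 gives the bound $2K\sqrt{eT}\,e^{-T/(2H_\epsilon)}$. It concerns zero tolerance and a modified algorithm, which reports the signs seen when the smallest index peaked. For these reasons, and because of the factor $\sqrt T$, it does not imply the theorem considered here. Our lemma controls an arm at all times after its index is high, so the algorithm can be left as it is.

\medskip\noindent
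\textbf{Privacy in Bandits} The Bernoulli mechanism comes from \citet{ren20}, and \citet{barbara25} combine it with the argument of \citet{locatelli16}. One step of their Appendix~B affects the constant. It bounds the probability that an average of $s$ responses deviates from its mean by $u$ by $e^{-8su^2}$. Hoeffding's exponent is $2su^2$, and the factor $2$ is sharp for fair coins. With this step corrected, that argument gives at most the exponent $T/(16H_\epsilon)$. The proof below shows that the theorem is nevertheless true as stated.

\medskip\noindent
\textbf{Boundary Crossing} Our probabilistic tools are classical: Hoeffding's lemma \citep{hoeffding63}, Ville's inequality \citep{ville39} and optional stopping. Lemma~\ref{lem:walk} is a supermartingale analogue of the reflection principle for Brownian motion with drift, and the first step of its proof is Lundberg's bound from ruin theory.

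\subsection{Thresholding Bandits}

Each arm $i\in[K]=\{1,\dots,K\}$ produces i.i.d.\ rewards in $[0,1]$ with unknown mean $\mu_i$, independently of the other arms. The learner knows a threshold $\tau\in\mathbb R$ and a tolerance $\zeta\ge0$. After $T$ pulls it outputs a set $\hat S_\tau\subseteq[K]$. Arm $i$ is \emph{misclassified} if
\[
\bigl(i\in\hat S_\tau\text{ and }\mu_i\le\tau-\zeta\bigr)
\quad\text{or}\quad
\bigl(i\notin\hat S_\tau\text{ and }\mu_i>\tau+\zeta\bigr).
\]
The loss $\mathcal L(T)$ is $1$ if some arm is misclassified and $0$ otherwise.

\subsection{Differential Privacy}\label{sec:DP}

For $\epsilon\ge0$, a mechanism acting on a reward is $\epsilon$-differentially private ($\epsilon$-DP) if changing the reward multiplies the probability of any set of outputs by at most $e^\epsilon$. An algorithm is $\epsilon$-LDP if it sees rewards only through such a mechanism.

The mechanism $\mathit{PrivBern}(\epsilon)$ uses fresh randomness to replace a reward $r\in[0,1]$ by a Bernoulli response with parameter
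\[
\phi(r)=\frac{re^\epsilon+1-r}{e^\epsilon+1}.
\]
Whatever $r$ is, each output has probability between $1/(e^\epsilon+1)$ and $e^\epsilon/(e^\epsilon+1)$, so the mechanism is $\epsilon$-DP. Since $\phi$ is affine, the responses of arm $i$ are i.i.d.\ Bernoulli with mean $\phi(\mu_i)$.

\subsection{Preliminary Notation}

Logarithms are natural. Using the same formula for $\phi$ on all of $\mathbb R$, put
\[
\tau_\epsilon=\phi(\tau),\qquad
\zeta_\epsilon=\frac{e^\epsilon-1}{e^\epsilon+1}\,\zeta,\qquad
d_i=|\phi(\mu_i)-\tau_\epsilon|=\frac{e^\epsilon-1}{e^\epsilon+1}\,|\mu_i-\tau|,
\]
\[
\Delta_{i,\epsilon}=d_i+\zeta_\epsilon,\qquad
H_\epsilon=\sum_{i=1}^K\Delta_{i,\epsilon}^{-2}.
\]
If some $\Delta_{i,\epsilon}$ vanishes, we take $H_\epsilon=\infty$.

\section{Fixed Budget Case}\label{sec:FB}

\subsection{Algorithm for the Fixed Budget Case}

Algorithm~\ref{alg:FB} is the procedure of \citet{barbara25}. Write $\bar X_k(n)$ for the average of the first $n$ private responses of arm $k$. The \emph{index} of that arm after $n$ pulls is
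\[
b_k(n)=\sqrt n\,\bigl(|\bar X_k(n)-\tau_\epsilon|+\zeta_\epsilon\bigr).
\]

\begin{algorithm}[H]
\caption{APT with private responses}\label{alg:FB}
\begin{algorithmic}[1]
\State \textbf{Input:} $\tau$, $\zeta$, $\epsilon$, $T$
\State Obtain one $\mathit{PrivBern}(\epsilon)$ response from each arm $k$ and set $N_k\gets1$
\For{$t=K+1,\dots,T$}
\State Choose an arm $k$ minimizing $b_k(N_k)$, breaking ties arbitrarily
\State Obtain its next $\mathit{PrivBern}(\epsilon)$ response and set $N_k\gets N_k+1$
\EndFor
\State \Return $\hat S_\tau=\{k:\bar X_k(N_k)>\tau_\epsilon\}$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:FB}
Let $T>K\ge1$, $\tau\in\mathbb R$, $\zeta\ge0$ and $\epsilon\ge0$, and let the rewards lie in $[0,1]$. Then Algorithm~\ref{alg:FB} is $\epsilon$-LDP and
\begin{equation}\label{eq:sharp}
\E[\mathcal L(T)]\le 2K\bigl(1+(K-1)(1+\log T)\bigr)\exp\left(-\frac{T-K}{2H_\epsilon}\right).
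\end{equation}
In particular, for $T\ge2K$,
\begin{equation}\label{eq:original}
\E[\mathcal L(T)]\le\exp\left(-\frac{T}{4H_\epsilon}+2K\log(\log T+1)\right).
\end{equation}
\end{theorem}

The privacy claim and~\eqref{eq:original} together form Theorem~3.1 of \citet{barbara25}. The proof, in Appendix~\ref{app:thm}, rests on the following fact about a single random walk.

\begin{lemma}\label{lem:walk}
Let $W(n)$ be the sum of the first $n$ terms of an i.i.d.\ sequence with mean $d\ge0$ and values in an interval of length $1$. For $\lambda,x\in\mathbb R$, let $A(\lambda,x)$ be the event that, for some $1\le n\le m\le T$,
\[
\lambda\bigl(|W(n)|+nd\bigr)-\frac{\lambda^2n}{8}\ge x
\qquad\text{and}\qquad W(m)\le0 .
\]
Then $\Prob(A(\lambda,x))\le2e^{-x}$.
\end{lemma}

Appendix~\ref{app:lemma} contains the proof. In the application, the first condition says that an arm looks settled after $n$ pulls, and the second that its empirical mean is on the wrong side of the threshold after $m$ pulls. Either condition can be likely by itself, which is why we estimate them jointly.

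\subsection{Lower Bound for the Fixed Budget Case}

A single arm shows that the constant $1/2$ in the exponent of~\eqref{eq:sharp} cannot be increased. Take $K=1$, $\epsilon>0$, $\tau=1/2$ and $\mu_1=1/2-\zeta$, with $0<\zeta<1/2$. The responses have mean $p=1/2-\zeta_\epsilon$, and $4p(1-p)=1-1/H_\epsilon$. For odd $T$, the algorithm errs if exactly $(T+1)/2$ responses equal $1$. Therefore
\[
\E[\mathcal L(T)]\ge\binom{T}{(T+1)/2}\,p\,\bigl(p(1-p)\bigr)^{(T-1)/2}
\ge\frac{2p}{T+1}\left(1-\frac1{H_\epsilon}\right)^{(T-1)/2}.
\]
The right side decays in $T$ at the exponential rate $-\frac12\log(1-1/H_\epsilon)$, which is asymptotic to $1/(2H_\epsilon)$ as $\zeta\to0$.

\section{Conclusion}\label{sec:conclusion}

We derived the fixed budget guarantee for private thresholding bandits from one inequality for random walks, and obtained the best constant in the exponent that holds across all instances. The proof uses the distribution of the responses only through their means and Hoeffding's lemma. Our example for sharpness has positive tolerance, and we have not determined the best constant when $\zeta=0$.

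\section*{Appendix}
\appendix

\section{Proof of Lemma~\ref{lem:walk}}\label{app:lemma}

Hoeffding's lemma states that $\E e^{\theta(Y-\E Y)}\le e^{\theta^2/8}$ for all real $\theta$ if $Y$ lies in an interval of length $1$. Ville's inequality, a consequence of optional stopping, states that a nonnegative supermartingale started at $a$ ever reaches $[1,\infty)$ with probability at most $a$.

\begin{proof}
By Hoeffding's lemma, for every real $\theta$,
\[
M_n(\theta)=\exp\bigl(\theta W(n)-n\theta(\theta+8d)/8\bigr)
\]
is a supermartingale in the natural filtration $(\mathcal F_n)$, with $M_0(\theta)=1$. Put $G_n=\lambda(|W(n)|+nd)-\lambda^2n/8$, and let $\nu$ be the first $n\ge1$ with $G_n\ge x$. The event $A=A(\lambda,x)$ requires that $\nu\le T$ and that $M_m(-8d)=e^{-8dW(m)}\ge1$ for some $m\ge\nu$. Ville's inequality, applied from time $\nu$, therefore gives
\[
\Prob(A\mid\mathcal F_\nu)\le\min\{1,e^{-8dW(\nu)}\}\qquad\text{on }\{\nu\le T\}.
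\]
Direct substitution shows that
\[
e^{G_n}\min\{1,e^{-8dW(n)}\}=
\begin{cases}
M_n(-\lambda)&\text{if }W(n)\le0,\\
M_n(\lambda-8d)&\text{if }W(n)>0.
\end{cases}
\]
Since $G_\nu\ge x$, optional stopping at $\min\{\nu,T\}$ yields
\[
\Prob(A)\le e^{-x}\,\E\Bigl[\mathbf 1_{\{\nu\le T\}}\bigl(M_\nu(-\lambda)+M_\nu(\lambda-8d)\bigr)\Bigr]\le2e^{-x}.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:FB}}\label{app:thm}

\begin{proof}
The algorithm sees only outputs of $\mathit{PrivBern}(\epsilon)$, so it is $\epsilon$-LDP by Section~\ref{sec:DP}. Both bounds are trivial if $H_\epsilon=\infty$. Otherwise set
\[
v=\sqrt{(T-K)/H_\epsilon},\qquad n_k=\bigl\lceil v^2/\Delta_{k,\epsilon}^2\bigr\rceil\ge1,
\qquad\text{so that}\qquad\sum_kn_k\le T.
\]
Draw the response sequences of all arms in advance. Let $W_k(n)=\pm n(\bar X_k(n)-\tau_\epsilon)$, with the plus sign exactly when $\mu_k>\tau$. These are independent walks as in Lemma~\ref{lem:walk}, with drifts $d_k$. Write $A_k(\lambda,x)$ for the corresponding events, and note that $b_k(n)=(|W_k(n)|+n\zeta_\epsilon)/\sqrt n$.

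\medskip\noindent
\textbf{Characterization of a misclassified arm.}
Let $N_1,\dots,N_K$ be the final pull counts, and suppose arm $i$ is misclassified. Then $d_i\ge\zeta_\epsilon$ and $W_i(N_i)\le0$, so $m=N_i$ satisfies the second condition in the lemma.

If $N_i\ge n_i$, then $2N_id_i^2\ge n_i\Delta_{i,\epsilon}^2/2\ge v^2/2$. Taking $n=N_i$, we are in the event
\begin{equation}\label{eq:first}
A_i\bigl(4d_i,\;v^2/2\bigr).
\end{equation}

If $N_i<n_i$, then $N_k>n_k$ for some $k\ne i$, because the counts sum to $T$. When arm $k$ was chosen for pull number $n_k+1$, arm $i$ had some number $n\in[1,N_i]$ of pulls, and the selection rule gives
\[
b_k(n_k)\le b_i(n)\le\bigl(|W_i(n)|+nd_i\bigr)/\sqrt n .
\]
For $j=\lfloor\log n\rfloor$, the number $\lambda=ve^{-j/2}$ satisfies $v^2\le\lambda^2n\le3v^2$. Hence we are in one of the events
\begin{equation}\label{eq:second}
A_i\bigl(ve^{-j/2},\;v\,b_k(n_k)-3v^2/8\bigr),\qquad k\ne i,\quad j\in\{0,\dots,\lfloor\log T\rfloor\}.
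\end{equation}

\medskip\noindent
\textbf{Conclusion.}
Fix $i$, $k\ne i$ and $j$. By the lemma, \eqref{eq:first} has probability at most $2e^{-v^2/2}$. For~\eqref{eq:second}, the number $n_k$ is deterministic, so $b_k(n_k)$ is independent of $W_i$. Moreover, since $\sqrt{n_k}\,\Delta_{k,\epsilon}\ge v$,
\[
b_k(n_k)\ge v+\bigl(W_k(n_k)-n_kd_k\bigr)/\sqrt{n_k}.
\]
Applying the lemma conditionally on $W_k$, and then Hoeffding's lemma, bounds the probability of~\eqref{eq:second} by
\[
2e^{3v^2/8}\,\E e^{-v\,b_k(n_k)}\le2e^{3v^2/8}\,e^{-v^2+v^2/8}=2e^{-v^2/2}.
\]
There are at most $K(1+(K-1)y)$ events in all, where $y=1+\log T$. A union bound proves~\eqref{eq:sharp}.

Finally, let $T\ge2K$, so that $(T-K)/2\ge T/4$. If $K=1$, the prefactor in~\eqref{eq:sharp} is $2\le y^2$. If $K\ge2$, then $y\ge2$ and the prefactor is at most $2K^2y\le2^{2K-1}y\le y^{2K}$. This proves~\eqref{eq:original}.
\end{proof}

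\end{document}
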